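# Learning False Sign Rates of Functional Effects, with a Square-Root Law for the Number of Units

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical Bayes analyses of functional effects report local false sign rates (lfsr) for statements such as "the effect peaks early" or "the effect switches sign". These rates depend on a prior on functions, usually chosen from a narrow family. We determine how many independent units are needed to learn false sign rates, in the worst case, when the prior is restricted only by bounded support and a margin condition. Errors are Gaussian with known variance. With $R$ time points and standard error $\sigma\le\sqrt R$, the logarithm of the number of units needed for accuracy $\delta$ is $(\sqrt R/\delta)\log(1+\sigma^2/\delta)$. This holds up to logarithmic factors once $\delta$ is slightly below the resolution of a single curve, and up to constants for small $\delta$. We obtain the corresponding law for $s$-Hölder curves in white noise. For such curves, with $J$ units, a fixed noise level and $s\ne1/2$, the minimax error of the lfsr has exact order $(\log\log J/\log J)^{\min(1,2s)}$. The upper bounds come from an adjustment that applies to any fixed selection rule and is conservative even without the margin condition. Its construction uses polynomials related to quantum search.

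*Keywords:* Local false sign rate; Empirical Bayes; Functional data analysis; Deconvolution; Polynomial approximation

## 1 Introduction

Many experiments measure thousands of noisy curves and then ask a qualitative question about each one. In a dynamic expression quantitative trait locus (eQTL) study, each curve is the effect of a variant on a gene over time. The investigator wants to know whether this effect ever exceeds a threshold, when it is strongest, and whether it changes direction.

Zhang, Carbonetto and Stephens (2026) introduced functional adaptive shrinkage (FASH) to answer such questions. They fit a mixture of Gaussian processes to all the curves and express each question as $\mathcal F(\beta)>0$, where $\mathcal F$ is built from maxima of the effect function $\beta$. They then report the posterior probability that $\mathcal F(\beta)\le0$, a one-sided version of the local false sign rate (lfsr) of Stephens (2017).

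Their main theoretical concern is that the prior family may be wrong. For the null proportion they give a Bayes factor adjustment that is asymptotically conservative under any alternative. That argument needs a known null distribution, and the hypothesis $\mathcal F(\beta)\le0$ has none. This leaves open the question behind their "early", "middle", "late" and "switch" classifications: *can these error rates be learned from the data without trusting the prior family, and how many units does it take?*

We answer this question for bounded effects, independent units and Gaussian errors of known variance, under a margin condition on $\mathcal F(\beta)$.

1. **A conservative adjustment exists.** For any fixed selection rule, including one obtained by fitting FASH to other units, we construct an estimate of the proportion of false claims whose bias is never negative (Theorem 1).
2. **Its cost is necessary, and follows a square-root law.** Polynomially many units suffice for accuracies slightly coarser than the resolution of a single curve. At slightly finer accuracies, the worst-case number of units is exponential in $\sqrt R$ for $R$ time points, up to logarithmic factors in the exponent. We determine the exponent up to logarithmic factors at every finer accuracy, and up to constants at small ones. We do the same for $s$-Hölder curves, where the result up to constants needs $s\ne1/2$ (Theorem 2).
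3. **There is a transition at Brownian smoothness.** For $s$-Hölder curves at a fixed noise level, with $s\ne1/2$, the minimax error of the lfsr has order $(\log\log J/\log J)^{\min(1,2s)}$ (Theorem 3).

Logarithmic rates are familiar in Gaussian deconvolution (Fan, 1991; Dattner et al., 2011), and Ignatiadis and Wager (2022) give confidence intervals for the scalar lfsr. Posterior means, by contrast, can be learned at nearly parametric rates in fixed dimension (Saha and Guntuboyina, 2020; Chen and Wu, 2026). These results do not describe how the difficulty of a false sign rate grows with the number of time points. The closest high-dimensional result we know concerns population recovery. For binary vectors of length $R$ observed with random bit flips, the probability of one specified vector can be learned to fixed accuracy from $\exp\{\Theta(R^{1/3})\}$ samples (Polyanskiy et al., 2017; De et al., 2020). Real-valued effects turn out to be harder.

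Our proofs combine two lines of work. From statistics we take the duality between polynomial approximation and estimation of nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011; Polyanskiy and Wu, 2019). From complexity theory we take the following ideas:

- the square-root degree of the OR function (Nisan and Szegedy, 1994) and its link to quantum search (Beals et al., 2001);
- amplitude estimation (Brassard et al., 2002);
- search with repeated checking (Høyer et al., 2003);
- search on electrical networks and trees (Belovs, 2013; Montanaro, 2018);
- one-sided moment matching inside an OR (Bun and Thaler, 2015).

Goćwin (2006) found a quadratic quantum speed-up for maximizing a Hölder function from exact evaluations. We prove the versions of these tools that we need, and no quantum computation is involved.

### 1.1 Organization of Paper

Section 2 shows where the square root comes from. Section 3 sets up the problem and states the results. Section 4 discusses their implications and limits. Appendices A–C contain the remaining proofs.

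## 2 A Motivating Example

Suppose the effect $\theta_r$ at each of $R$ time points is either 0 or 1. We observe independent $X_r\sim N(\theta_r,\sigma^2)$, with $\sigma$ fixed, and want the proportion of units with no effect at any time.

The statistic $\prod_r(1-X_r)$ is unbiased for the indicator of this event. Its second moment at $\theta=0$ is $(1+\sigma^2)^R$, so averaging it requires a number of units exponential in $R$.

The indicator can, however, be approximated to any fixed error by a multilinear polynomial of degree $O(\sqrt R)$ (Nisan and Szegedy, 1994). Substituting $X$ for $\theta$ in this polynomial gives a nearly unbiased statistic with second moment $\exp\{O(\sqrt R\log R)\}$.

Real effect functions raise two further difficulties. First, deciding whether even one real effect exceeds a threshold is ill-posed. Second, nearby time points share their coarse features, and an efficient statistic must avoid paying for those features repeatedly. We handle both by organizing the polynomial as a search through dyadic time intervals.

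## 3 Learning Functional False Sign Rates

### 3.1 Notation

We write $\mathbb I\{\cdot\}$ for an indicator and $x^+=\max(x,0)$. The positive constants $c$ and $C$ may change from line to line. They depend only on the quantities $s$, $q$, $\Phi$, $K$ and $c_0$ introduced below. We write $a\asymp b$ when $cb\le a\le Cb$.

### 3.2 Problem Setup

The effect functions $\beta_1,\dots,\beta_J$ are iid from an unknown prior $G$ on a set $\mathcal B$, and the units are observed independently. The data $X$ for one unit follow one of two models.

- **Grid model.** We observe independent $X_r\sim N(\beta(t_r),\sigma^2)$ for $r=1,\dots,R$. Here $\mathcal B$ consists of all functions on the grid bounded by 1. The total precision is $n=R/\sigma^2$.
- **Smooth model.** We observe $dX(t)=\beta(t)\,dt+n^{-1/2}dW(t)$ on $[0,1]$, where $W$ is Brownian motion. Here $\mathcal B$ is the unit ball of the Hölder space of order $s>0$, whose norm includes the supremum norm.

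In both models $n\ge1$ is known.

Call $\mathcal F$ a **max-type functional** if
$$
\mathcal F(\beta)=\Phi\big(M_1(\beta),\dots,M_q(\beta)\big),\qquad M_i(\beta)=\sup_{(t,e)\in A_i}e\,\beta(t),
$$
where $\Phi:\mathbb R^q\to\mathbb R$ is Lipschitz and each $A_i$ is a nonempty set of pairs of a time $t$ and a sign $e=\pm1$. The three kinds of functional used by Zhang et al. (2026) all have this form:
$$
\max\beta-\tau,\qquad \min\{\max\beta^+,\max(-\beta)^+\}-\tau,\qquad \sup_{t\in A}|\beta(t)|-\sup_{t\notin A}|\beta(t)|. \tag{1}
$$

For lower bounds, $\mathcal F$ must really involve a maximum over many times. We say that it has a **plateau** if there are $c_0\in(0,1/2]$, functions $\beta_0,\chi$ and a window $I$ with the following properties. The window is an interval of length at least $c_0$, or a set of at least $c_0R$ grid points. For $|a|\le c_0$ we have $\beta_0+a\chi\in\frac12\mathcal B$, and
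$$
\mathcal F(\beta_0+a\chi+g)=a+\sup g^+ \tag{2}
$$
for every $g\in\frac12\mathcal B$ supported in $I$ with $\|g\|_\infty\le c_0$.

The functionals in (1) have plateaus when $\tau>0$ is small enough and $A$ and its complement each contain a fixed fraction of the time range. On a grid we also need $R\ge3$ and two points in $A$.

- For the first, take $\beta_0=\tau$ and $\chi=1$.
- For the second, take $\chi=1$ and a $\beta_0$ with a flat maximum at $\tau$ and a minimum at $-2\tau$.
- For the third, let $\beta_0$ consist of two flat-topped bumps of equal height, one inside $A$ and one outside. Let $\chi$ be the first bump scaled to height 1.

In each case $I$ is a proper part of the flat top.

Let $\mathcal G$ be the set of *all* priors on $\mathcal B$ that satisfy the margin condition
$$
G\{|\mathcal F(\beta)|\le x\}\le Kx\qquad\text{for all }x>0. \tag{3}
$$
This condition limits the mass of effects that lie almost on the boundary of the hypothesis.

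Define $\mathrm{lfsr}_G(X)=P_G\{\mathcal F(\beta)\le0\mid X\}$. A *selection rule* is a fixed measurable function $h(X)\in[0,1]$, the probability of claiming that $\mathcal F(\beta)>0$. The proportion of units for which it makes a false claim is
$$
V_G(h)=\mathbb E_G\big[h(X)\,\mathbb I\{\mathcal F(\beta)\le0\}\big]=\mathbb E_G\big[h(X)\,\mathrm{lfsr}_G(X)\big].
$$
The marginal false sign rate of $h$ is $V_G(h)/\mathbb E_Gh(X)$, and its denominator is estimated by a sample mean. We therefore have two goals:

1. **Calibration:** estimate $V_G(h)$ for a given rule $h$.
2. **Local inference:** estimate the function $\mathrm{lfsr}_G$.

The results involve three quantities. The first, $\delta_1$, is the resolution of a single curve, ignoring logarithms. The second, $N$, is the number of time points that matter at accuracy $\delta$. The third, $\Lambda(\delta)$, will be the logarithm of the number of units needed.

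| | $\delta_1$ | $N$ | $\Lambda(\delta)$ |
|---|---|---|---|
| Grid | $\min(\sigma,1)$ | $R$ | $\dfrac{\sqrt R}{\delta}\log\Big(1+\dfrac{\sigma^2}{\delta}\Big)$ |
| Smooth | $n^{-s/(2s+1)}$ | $\delta^{-1/s}$ | $\displaystyle\max_{1\le D\le N}\frac{D^{1/2-s}}{\delta}\log\Big(1+\frac{D^{1+s}}{n\delta}\Big)$ |

We put $\lambda=\log(eN/\delta)$. In the smooth model with $\delta\le\delta_1$, evaluating the maximum gives
$$
\Lambda(\delta)\asymp
\begin{cases}
\delta^{-1/(2s)}\log(e\delta_1/\delta), & s\le1/2,\\
\delta^{-1}(n\delta)^{-(2s-1)/(2s+2)}, & s>1/2,\ \delta\ge1/n,\\
\delta^{-1}\log\{e/(n\delta)\}, & s>1/2,\ \delta\le1/n.
\end{cases} \tag{4}
$$
In both models, $\Lambda(\delta)\ge c\sqrt N$ and $\Lambda(\delta/2)\le C\Lambda(\delta)$ for $\delta\le\delta_1$.

### 3.3 A Conservative Adjustment

The square root comes from a property of random walks. Consider a network whose total conductance is about $W$, with an exit at resistance about $W$ from the root. A walk may need about $W^2$ steps to find the exit. A signed combination of return probabilities detects the exit using only about $W$ steps. The following lemma is a classical form of an argument of Belovs (2013).

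**Lemma 1.** *Consider a finite tree with root $o$ and positive conductances on its links. The conductances sum to $W'$, and those at $o$ sum to at most $W$. Add a loop of conductance $20W$ at $o$. Let $P$ be the transition matrix of the random walk killed on a set $Z$ of leaves, and let $k=\lceil21W\rceil$. There are numbers $b_m$, depending only on $k$, such that $U=\sum_{m<k}b_mP^m(o,o)$ lies in $[0,1]$ and:*

1. *if $Z$ is empty, then $U\ge1-W'/(10W)$;*
2. *if a path of resistance at most $W$ joins $o$ to $Z$, then $U\le1/10$.*

*Proof.* Let $\pi(x)$ be the total conductance at $x$. By reversibility, $P^m(o,o)=\int x^m\,d\mu(x)$ for a probability measure $\mu$ on $[-1,1]$. Define $p(x)=\sum_{m<k}b_mx^m$ by
$$
p(\cos\phi)=F_k(\phi):=\frac{\sin^2(k\phi/2)}{k^2\sin^2(\phi/2)}.
$$
Then $U=\int p\,d\mu$. On $[-1,1]$ we have $0\le p\le1$, $p(1)=1$ and $p(x)\le2/\{k^2(1-x)\}$.

If $Z$ is empty, then $U\ge\mu(\{1\})=\pi(o)/\sum_x\pi(x)\ge20W/(20W+2W')$. This gives the first claim.

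In the second case, $\int(1-x)^{-1}d\mu$ is the expected number of visits to $o$. It equals $\pi(o)$ times the effective resistance from $o$ to $Z$, which is at most $21W\cdot W$. Hence $U\le42W^2/k^2\le1/10$. ∎

We apply the lemma to the tree of dyadic intervals, placing an exit wherever the curve exceeds a threshold. Algorithm 1 outlines the resulting procedure.

> **Algorithm 1** (Conservative estimate of $V_G(h)$).
> 1. Use Lemma 1 to build polynomials in the coefficients of $\beta$ that approximate the indicators $\mathbb I\{M_i(\beta)>\tau\}$.
> 2. Combine them into a polynomial $T\ge\mathbb I\{\mathcal F\le0\}$.
> 3. Construct a statistic $\hat v(X)$ whose mean is slightly above $T\cdot\mathbb E_\beta h(X)$.
> 4. Return the average of $\hat v$ over the $J$ units.

**Theorem 1** (The adjustment is conservative). *In either model, let $\mathcal F$ be max-type, let $h$ be any selection rule, and let $0<\varepsilon\le\delta\le\delta_1$. There is a statistic $\hat v(X)$ such that, for every $\beta\in\mathcal B$,*
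$$
0\le\mathbb E_\beta\hat v-\mathbb I\{\mathcal F(\beta)\le0\}\,\mathbb E_\beta h\le\frac{C\,\mathbb E_\beta h}{(1+|\mathcal F(\beta)|/\delta)^2}+\varepsilon \tag{5}
$$
*and*
$$
\log\mathbb E_\beta\hat v^2\le C\{\lambda^7\Lambda(\delta)+\log(1/\varepsilon)\}. \tag{6}
$$
*When $\delta\le1/n$, the factor $\lambda^7$ can be dropped, except in the smooth model with $s=1/2$.*

The proof is in Appendix A. The theorem holds for each fixed curve, so it involves neither a prior nor the margin condition. With Chebyshev's inequality it gives a finite-sample upper confidence bound on $V_G(h)$ for every prior on $\mathcal B$. Condition (3) is used only to show that the excess in (5) averages to $O(\delta)$.

### 3.4 The Number of Units Needed

Let $J^*(\delta)$ be the smallest $J\ge2$ such that every selection rule $h$ admits an estimator $\hat V$, based on $J$ units, with
$$
\sup_{G\in\mathcal G}\mathbb E_G|\hat V-V_G(h)|\le\delta.
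$$

**Theorem 2** (Square-root law). *In either model, let $\mathcal F$ be max-type with a plateau, let $K\ge2+1/c_0$, and let $0<\delta<1$.*

*(a) If $\delta\ge C\delta_1\sqrt\lambda$, then $J^*(\delta)\le C\delta^{-2}$.*

*(b) If $\delta\le c\delta_1/\lambda^2$, then*
$$
c\lambda^{-C}\Lambda(\delta)\le\log J^*(\delta)\le C\lambda^7\Lambda(\delta).
$$

*(c) If $\delta\le c/n$, and $s\ne1/2$ in the smooth model, then*
$$
\log J^*(\delta)\asymp\Lambda(\delta).
$$

*The lower bounds already hold for $h\equiv1$, that is, for estimating the proportion of curves with $\mathcal F(\beta)\le0$.*

The proof is in Appendix B. Parts (a) and (b) describe an abrupt change. As $\delta$ crosses a logarithmic window around $\delta_1$, the number of units passes from polynomial to exponential. Up to logarithmic factors, the exponent just below the window is $\sqrt R$ on a grid and $n^{1/(4s+2)}$ for smooth curves. The latter is the square root of the effective number of time points, $n^{1/(2s+1)}$.

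### 3.5 The Local False Sign Rate

At a fixed noise level, the whole lfsr function can be learned at the same rate as one calibration number. Let $P_G$ be the marginal law of the data for one unit.

**Theorem 3** (Minimax rate for the lfsr). *In the smooth model, fix $n$ and $s\ne1/2$. Let $\mathcal F$ be max-type with a plateau, and let $K\ge2+1/c_0$. As $J\to\infty$,*
$$
\inf_{\widehat{\mathrm{lfsr}}}\ \sup_{G\in\mathcal G}\ \mathbb E_G\int\big|\widehat{\mathrm{lfsr}}-\mathrm{lfsr}_G\big|\,dP_G\ \asymp\ \left(\frac{\log\log J}{\log J}\right)^{\min(1,\,2s)},
$$
*where the infimum is over estimators based on $J$ units and the constants may also depend on $n$.*

The proof is in Appendix C. The transition has a simple explanation. Features of width $1/D$ have amplitude at most $D^{-s}$, so resolving one of them to accuracy $\delta$ takes polynomial degree $D^{-s}/\delta$. Searching through $D$ such features multiplies the degree by $\sqrt D$. Coarse features therefore dominate when $s>1/2$, and fine features dominate when $s<1/2$.

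## 4 Discussion

False sign rates for peaks and switches can be estimated conservatively without a prior family. In the worst case, however, pooling adds little to what single curves reveal until the number of units is exponential in the square root of the effective number of time points. The lower bounds apply to every method, including FASH with an adjusted prior and nonparametric maximum likelihood. Any uniform guarantee of better accuracy must rest on further assumptions about the prior.

The two FASH models used by Zhang et al. (2026) stand in different positions relative to the transition. Paths of the second-order integrated Wiener process are smoother than $s=1/2$. Paths of the first-order process have exactly the critical Hölder exponent.

The results have several limits.

- They are worst-case statements over bounded classes. They do not show that FASH is miscalibrated on any particular data set, or under its own Gaussian priors.
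- Logarithmic gaps remain at $s=1/2$, and between the ranges of parts (a) and (c) of Theorem 2.
- We have not optimized constants or computation, so Algorithm 1 is not yet a practical method.
- Units are assumed independent, whereas nearby variants in an eQTL study are correlated.

## Appendix A: Proof of Theorem 1

### Coordinates and cost

In the smooth model, take a sufficiently regular, compactly supported orthonormal wavelet basis on $[0,1]$ (Cohen et al., 1993). Put the coarsest functions in level 0, and multiply the functions of level $l$ by $2^{-l/2}$. Then $\beta=\sum_v\theta_v\psi_v$, and the data are equivalent to independent observations $X_v\sim N(\theta_v,\sigma_l^2)$, where $l$ is the level of $v$ and $\sigma_l^2=2^l/n$. For a constant $B$:

- $\|\psi_v\|_\infty\le B$ and $|\theta_v|\le\rho_l:=B2^{-ls}$;
- each dyadic interval of length $2^{-l}$ meets at most $B$ supports of level $l$, and each such support meets at most $B$ of these intervals.

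Let $L\ge0$ be the smallest integer with $B^2\sum_{l>L}\rho_l\le\delta/4$. Dropping the levels above $L$ changes $\beta$ by at most $\delta/4$. Also $2^L\asymp N$, and $\rho_l\ge c\delta$ for $l\le L$.

In the grid model, put $L=\lceil\log_2R\rceil$ and identify the time points with distinct dyadic intervals of level $L$. The $\psi_v$ are their indicators, with $\rho_L=1$ and $\sigma_L=\sigma$. The other levels contain no coordinates.

Write $\rho_v,\sigma_v$ for the values at the level of $v$. Let $Q=\prod_v[-2\rho_v,2\rho_v]$, the product being over levels up to $L$. Define the *cost* of the monomial $\prod_v\theta_v^{k_v}$ as $\sum_v\gamma_v(k_v)$, where
$$
\gamma_v(k)=k\log(1+k\sigma_v^2/\rho_v^2)+\log(1+k)+\lambda\,\mathbb I\{k>0\}.
$$
The cost of a polynomial is the largest cost of its monomials.

The function $\gamma_v$ is increasing and $\gamma_v(k)/k^2$ is decreasing for $k\ge1$, so $\sqrt{\gamma_v}$ is subadditive. Minkowski's inequality and the Cauchy–Schwarz inequality then give, for polynomials $p_e$ and positive weights $\alpha_e$,
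$$
\sqrt{\mathrm{cost}\big(\textstyle\prod_ep_e\big)}\le\sum_e\sqrt{\mathrm{cost}(p_e)}, \tag{7}
$$
$$
\mathrm{cost}\big(\textstyle\prod_ep_e\big)\le\displaystyle\Big(\max_v\sum_{e:\ p_e\text{ involves }\theta_v}\alpha_e^{-1}\Big)\sum_e\alpha_e\,\mathrm{cost}(p_e). \tag{8}
$$

We also use Bernstein's bound $|p(w)|\le|w+\sqrt{w^2-1}|^k$, for a polynomial of degree $k$ bounded by 1 on $[-1,1]$, with the root chosen to give the larger modulus. It implies
$$
|p(x+\zeta)|\le(1+C|\zeta|)^k\qquad(|x|\le1/2,\ \zeta\in\mathbb C). \tag{9}
$$

### Estimating a polynomial

**Lemma 2.** *Let $T$ have cost at most $\Gamma\ge1$, with $|T|\le1$ on $Q$. For every rule $h$ and every $\varepsilon\in(0,1)$, there is a statistic $\hat v$ such that, for all $\beta\in\mathcal B$,*
$$
|\mathbb E_\beta\hat v-T(\theta)\,\mathbb E_\beta h|\le\varepsilon,\qquad\mathbb E_\beta\hat v^2\le(e^\Gamma/\varepsilon)^C.
$$

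*Proof.* **Reduction to one term.** Expand $T$ in products $\prod_v\mathsf T_{k_v}(\theta_v/2\rho_v)$ of Chebyshev polynomials. Only degree vectors of cost at most $\Gamma$ occur. Their number is at most
$$
e^{2\Gamma}\prod_v\sum_{k\ge0}e^{-2\gamma_v(k)}\le e^{2\Gamma}(1+e^{-2\lambda})^{CN}\le Ce^{2\Gamma}.
$$
Each has a support $S$ of size $d\le\Gamma$, and a coefficient of absolute value at most $2^d$. After replacing $\varepsilon$ by $\varepsilon e^{-C\Gamma}$, it suffices to treat one product.

For $v\in S$, add and subtract an independent $N(0,\sigma_v^2)$ variable. This splits $X_v$ into independent copies $X_v',X_v''\sim N(\theta_v,2\sigma_v^2)$.

**The polynomial factor.** For a polynomial $p$ and an observation from $N(\theta,a^2)$, the unbiased Hermite estimator of $p(\theta)$ has second moment
$$
\sum_m\frac{a^{2m}p^{(m)}(\theta)^2}{m!}=\mathbb E|p(\theta+a\zeta)|^2,
$$
where $\zeta$ is standard complex Gaussian. For our factor of degree $k$, (9) bounds this by
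$$
\mathbb E\Big(1+\frac{C\sigma_v|\zeta|}{\rho_v}\Big)^{2k}\le2\sup_{x\ge0}\Big(1+\frac{C\sigma_vx}{\rho_v}\Big)^{2k}e^{-x^2/2}\le e^{C\gamma_v(k)}.
$$
The last step uses $2\log(1+\alpha y)-y^2/2\le C\log(1+\alpha^2)$ with $x=\sqrt k\,y$. Thus $X_S'$ gives an unbiased estimator of the Chebyshev product, with second moment at most $e^{C\Gamma}$.

**The factor $\mathbb E_\beta h$.** We claim that some signed measure $\nu$ on $\mathbb R^d$ satisfies
$$
\|N(0,2I)*\nu-N(0,I)\|_1\le\varepsilon,\qquad\|\nu\|_1\le(e^{d+1}/\varepsilon)^C. \tag{10}
$$
Let $\varphi_z$ be the density of $N(0,w^{-1}I)$, with $w=(1+z)/\{2(1-z)\}$. The map $z\mapsto\varphi_z$ extends analytically from the unit disc into $L^1$. Its norm is $(|w|/\operatorname{Re}w)^{d/2}$, which is at most $2^d$ on $|z|=3/4$.

At $z=1/3$ it is the standard normal density. For $z\in[-1/12,0]$ it is $N(0,2I)$ convolved with a probability measure. Interpolate at $m+1$ equally spaced points of this interval, and evaluate the interpolant at $1/3$. Hermite's remainder formula bounds the error by $C2^d(5/8)^m$. The Lagrange coefficients have absolute sum at most $(10e)^m$. Taking $m=\lceil C\{d+1+\log(1/\varepsilon)\}\rceil$ proves (10).

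Now replace each $X_v$, $v\in S$, in the argument of $h$ by $X_v''+\sigma_vy_v$, and integrate over $\nu(dy)$. The result is bounded by $\|\nu\|_1$, has mean within $\varepsilon$ of $\mathbb E_\beta h$, and is independent of $X_S'$. Multiply the two estimators, and average over the auxiliary noise. ∎

### Readings and searches

A *probe* is a finitely valued random variable whose probabilities are polynomials in $\theta$, nonnegative on $Q$. Its cost is the largest cost of these polynomials. Probes are only a device for defining polynomials, and are never sampled.

**Lemma 3.** *For each coordinate $v$, tolerance $u>0$ and $\eta\in(0,1/2)$, there is a probe $Y$ with $P(|Y-\theta_v|>u)\le\eta$. Its probabilities involve only $\theta_v$ and have degree at most $C(1+\rho_v/u)\log(1/\eta)$.*

*Proof.* Write $\theta_v=2\rho_v\cos\phi$ and $\phi_j=2\pi j/m$ for $0\le j<m$. Output $2\rho_v\cos\phi_j$ with probability $\{F_m(\phi-\phi_j)+F_m(\phi+\phi_j)\}/2$, where $F_m$ is as in Lemma 1.

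These probabilities sum to one. They are even trigonometric polynomials of degree below $m$, and hence polynomials in $\theta_v$ of degree below $m$. Since $F_m(x)\le\pi^2/(mx)^2$ for $|x|\le\pi$, the error exceeds $u$ with probability at most $1/4$ when $m=\lceil C(1+\rho_v/u)\rceil$. Take the median of $O(\log(1/\eta))$ independent copies. ∎

We call $Y$ a *reading* of $\theta_v$.

A *search* is a finite rooted tree, with all leaves at the same depth, whose edges carry independent probes. Each edge also has a gate, which is open or closed according to the probes on that edge and its ancestors. An edge is *reached* if the gates of all its strict ancestors are open. The search *succeeds* if all gates on some path from the root to a leaf are open.

**Lemma 4.** *Give each edge at depth $m$ a positive integer charge $a_m$. Let $n_m$ be positive numbers, with $n_1$ at least the number of edges at depth 1, and put $W=\sum_ma_m\sqrt{n_m}$. There is a polynomial $p$, with values in $[0,1]$ on $Q$, such that:*

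1. *$p(\theta)\ge0.9\,P_\theta(\text{success})$;*
2. *$p(\theta)\le P_\theta(\text{success})+0.1$ whenever, for every $m$, the expected number of reached edges at depth $m$ is at most $n_m$;*
3. *$p$ is a linear combination of products of probe probabilities, each product being over distinct edges of total charge at most $21W$.*

*Proof.* Fix the outcomes of all probes. Replace each reached edge at depth $m$ by a path of $a_m$ links of conductance $n_m^{-1/2}$. Let $Z$ be the set of successful leaves. Define $U$ by Lemma 1, and set $p=1-\mathbb E_\theta U$.

A successful path has resistance $W$, which gives claim 1. Under the condition in claim 2, the expected total conductance is at most $W$, which gives that claim.

For claim 3, expand each return probability as a sum over walks of length at most $21W$. The probability of a given walk depends only on the probes of the edges whose far ends it visits. The walk crosses every link of these edges, so their total charge is at most $21W$. Taking expectations gives the stated form. ∎

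### Testing one maximum

Fix one of the maxima $M=M_i$. We treat two cases.

- **Case I** is the smooth model with $s\ge1/2$. Put $d_l=l$.
- **Case II** is the grid model, or the smooth model with $s<1/2$. Put $d_l=L-l$.

Define
$$
\kappa_l=\frac{\rho_l}{\delta}\log\Big(1+\frac{\sigma_l^2}{\rho_l\delta}\Big),\qquad\Lambda'(\delta)=\sum_{l\le L}2^{l/2}(1+d_l)^6\kappa_l,
$$
with $\kappa_l=0$ at empty levels.

**Lemma 5.** *For every $\tau$ and every $\delta\le1$, there is a polynomial with values in $[0,1]$ on $Q$ and cost at most $C\{\Lambda'(\delta)+\sqrt N\lambda\}$. It is at least $2/3$ when $M(\beta)\ge\tau+\delta$, and at most $1/3$ when $M(\beta)\le\tau-\delta$.*

*Proof.* Use the tree of dyadic intervals down to level $L$, with a first edge leading into $[0,1]$. The edge into an interval of level $l$ carries readings of the level-$l$ coordinates whose supports meet that interval. Each reading has tolerance $c\delta(1+d_l)^{-2}$ and failure probability $c2^{-9d_l}$.

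By Lemma 3, the degree of such a reading is at most $C(\rho_l/\delta)(1+d_l)^3$. The probe on the edge therefore has cost at most
$$
a_l=\big\lceil C\{(1+d_l)^6\kappa_l+\lambda\}\big\rceil,
$$
which we take as its charge. Put $W_0=\sum_l2^{l/2}a_l$, so that $W_0\le C(\Lambda'+\sqrt N\lambda)$.

At a leaf, the readings on its path reconstruct $\beta$ on that interval. The *leaf test* asks whether the reconstructed version of $M$, restricted to the interval, exceeds $\tau$. If none of the readings used has failed, the reconstruction is within $\delta/2$ of $\beta$.

*Case I.* Let the last gate on each path be the leaf test, and leave the other gates open. The probability that any reading fails is at most $\sum_lB2^lc2^{-9l}\le0.01$. Apply Lemma 4 with the actual numbers of edges. Each coordinate is read on at most $B$ edges, so (8) bounds the cost by $CW_0$.

*Case II.* Here many fine readings may fail, so we recheck apparent successes. Leave all gates of the tree open, and attach to each leaf a chain of edges numbered $i=1,\dots,L+1$. Edge $i$ takes fresh readings of the relevant coordinates with $d_l<i$, using the same tolerances and failure probability $c2^{-9i}$. Its gate is the leaf test computed from these fresh readings and the original readings with $d_l\ge i$.

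Some reading used by gate $i$ fails with probability at most
$$
Bc\Big(i2^{-9i}+\sum_{d\ge i}2^{-9d}\Big)\le2^{-8i}.
$$
If $M\ge\tau+\delta$, the search thus succeeds with probability at least $1-\sum_i2^{-8i}\ge0.99$. If $M\le\tau-\delta$, it succeeds with probability at most $2^L2^{-8(L+1)}\le0.01$. In this second situation, the expected number of reached edges at chain position $i$ is at most $2^L2^{-8(i-1)}$.

Since $a_l\le2^{-l/2}W_0$, the probe at position $i$ has cost at most
$$
Ci^2\sum_{d_l<i}a_l\le C2^i2^{-L/2}W_0.
$$
Charge it $4^i$ times this bound, rounded up. Lemma 4 then applies with
$$
W\le W_0+CW_0\sum_{i\ge1}8^i16^{-(i-1)}\le CW_0.
$$
A given coordinate is read by at most $C2^i$ edges at position $i$. Apply (8) with $\alpha_e=4^i$ on these edges and $\alpha_e=1$ on the original tree. The cost is again at most $CW_0$. ∎

We next make the error decay with the distance from the threshold. Put $\Gamma=\Lambda(\delta)$ in the cases where Theorem 1 drops the factor $\lambda^7$, and $\Gamma=\lambda^7\Lambda(\delta)$ otherwise.

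**Lemma 6.** *For $\delta\le\delta_1$ and $\tau\in[-1,1]$, there is a polynomial $p_\tau$ of cost at most $C\Gamma$, with values in $[0,1]$ on $Q$, such that for all $\beta\in\mathcal B$,*
$$
|p_\tau(\theta)-\mathbb I\{M(\beta)>\tau\}|\le C(1+|M(\beta)-\tau|/\delta)^{-4}. \tag{11}
$$

*Proof.* Let $u_m=2^m\delta$ for $0\le m\le m_0=\lfloor\log_2(1/\delta)\rfloor$. Apply Lemma 5 with gap $u_m$ at the two thresholds $\tau\pm2u_m$, keeping the original $\lambda$ in the definition of cost. Regard each polynomial as the success probability of a coin. A majority of $O(m+1)$ tosses gives a test with error at most $16^{-m}$ outside its gap.

Run through $m=m_0,\dots,0$. At each scale, stop with output 1 if the upper test is positive. Otherwise, stop with output 0 if the lower test is negative. If no scale causes a stop, output 0. Let $p_\tau$ be the probability of output 1.

For $|M-\tau|<3\delta$, (11) is trivial. Otherwise let $m^*\le m_0$ be the largest index with $3u_{m^*}\le|M-\tau|$. A wrong output requires a test at some scale $m\ge m^*$ to err outside its gap. This has probability at most $C16^{-m^*}$. Since $2^{m^*}\ge c|M-\tau|/\delta$, (11) follows.

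For the cost, note that $\Lambda'(u_m)\le2^{-m}\Lambda'(\delta)$. In the smooth model, $N$ also decreases geometrically in $m$. By (7), the cost of $p_\tau$ is at most
$$
C(\Lambda'+\sqrt N\lambda)\quad\text{(smooth)},\qquad C\{\Lambda'+\sqrt R\,\lambda\log^4(e/\delta)\}\quad\text{(grid)}.
$$
We have $2^{l/2}\kappa_l\le C\Lambda$, $L\le C\lambda$ and $\sqrt N\le C\Lambda$. Both bounds are therefore at most $C\lambda^7\Lambda$.

When $\delta\le1/n$, they are at most $C\Lambda$ in the following three cases.

- *Grid.* Here $\Lambda'\asymp\Lambda\ge\sqrt R\,\delta^{-1}\log(1+R)$, which dominates the second term.
- *Smooth, $s<1/2$.* Here $2^{l/2}\kappa_l\le C2^{-(1/2-s)d_l}\Lambda$, and $\Lambda\ge c\sqrt N\lambda$.
- *Smooth, $s>1/2$.* Here $2^{l/2}\kappa_l\le C(1+l)2^{-(s-1/2)l}\Lambda$, and $\Lambda\ge c/\delta\ge c\sqrt N\lambda$. ∎

Rounding $\tau$ to a grid of spacing $\delta$ preserves (11). We may therefore assume that $p_\tau$ is piecewise constant in $\tau$.

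### Completion of the proof

Let $A\ge1$ be a constant to be chosen, and put $\omega(x)=\{1+|x|/(A\delta)\}^{-2}$. Mollify $\mathbb I\{\Phi\le0\}+C_1\omega(\Phi)$ on $\mathbb R^q$ with a smooth probability kernel supported in a ball of radius $A\delta$. For a large enough constant $C_1$, the resulting function $\Psi$ satisfies
$$
\omega(\Phi)\le\Psi-\mathbb I\{\Phi\le0\}\le C\omega(\Phi),\qquad|\partial_S\Psi|\le C(A\delta)^{-|S|}\omega(\Phi). \tag{12}
$$
Here $S$ is any nonempty subset of $\{1,\dots,q\}$, $\partial_S=\prod_{i\in S}\partial_i$, and the constants do not depend on $A$.

Evaluation at $M_i\in[-1,1]$ is the linear functional
$$
g\mapsto g(-1)+\int_{-1}^1g'(\tau)\,\mathbb I\{M_i>\tau\}\,d\tau.
$$
Replace the indicator by the polynomial from Lemma 6, and apply the resulting $q$ functionals to the $q$ arguments of $\Psi$. This defines a polynomial $T$ of cost at most $C\Gamma$, with $|T|\le C\delta^{-q}$ on $Q$.

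Write $e_i(\tau)$ for the signed error in (11) for $M_i$. Expanding the product of functionals gives
$$
T-\Psi(M_1,\dots,M_q)=\sum_{S\ne\emptyset}\int_{[-1,1]^S}\partial_S\Psi(\tau_S,M_{S^c})\prod_{i\in S}e_i(\tau_i)\,d\tau_S.
$$
Because $\Phi$ is Lipschitz,
$$
\omega\big(\Phi(\tau_S,M_{S^c})\big)\le C\omega(\mathcal F)\prod_{i\in S}(1+|\tau_i-M_i|/\delta)^2.
$$
By (11) and (12), the sum is at most $C\omega(\mathcal F)/A$ in absolute value. Taking $A$ large gives
$$
0\le T-\mathbb I\{\mathcal F\le0\}\le C(1+|\mathcal F|/\delta)^{-2}\quad\text{on }\mathcal B.
$$
Apply Lemma 2 to a rescaled $T$ to estimate $T\,\mathbb E_\beta h$ with bias at most $\varepsilon/2$, and add $\varepsilon/2$ to the estimator. This proves (5) and (6). ∎

## Appendix B: Proof of Theorem 2

### Upper bounds

For (a), estimate each curve by its grid values, or by its empirical wavelet series truncated at $2^L\asymp\delta^{-1/s}$. By a Gaussian union bound, the stochastic error is at most $C\sigma_L\sqrt\lambda$ with probability at least $1-c\delta$. Under the condition in (a), the total error is then at most $c\delta$. By (3), $h(X)\mathbb I\{\mathcal F(\hat\beta)\le0\}$ has bias at most $\delta/2$. Averaging over $C\delta^{-2}$ units suffices.

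For (b) and (c), condition (3) gives $\int(1+|\mathcal F|/\delta)^{-2}dG\le C\delta$. Apply Theorem 1 with both $\delta$ and $\varepsilon$ replaced by $c\delta$, and average over the units. The bound (6) gives the stated number of units.

### Reduction to approximation

Fix $\varepsilon_0=1/50$ and put $u=4\delta/\varepsilon_0$. Place $D$ bumps $\varphi_1,\dots,\varphi_D$ with disjoint supports in the plateau window, each with values in $[0,1]$ and maximum 1. For $\theta\in[-\rho,\rho]^D$, set $g_\theta=\sum_i\theta_i\varphi_i$.

- On a grid, the bumps are point indicators, with $D\asymp R$ and $\rho=c_0$.
- In the smooth model, they are rescaled copies of one smooth bump. The integer $D$ is free, and $\rho=c_1D^{-s}$ for a small constant $c_1$.

In both cases (2) applies to $g_\theta$. The experiment with curve $\beta_0+g_\theta$ is equivalent to observing $Y\sim N(\theta,\sigma^2I_D)$, where $\sigma^2\asymp D/n$ in the smooth model. Our choices below always satisfy $u\le\rho\le c_0$.

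If $a$ is uniform on $[-u,0]$, then (2) gives
$$
P\{\mathcal F(\beta_0+a\chi+g_\theta)\le0\}=f(\theta):=\big(1-\max_i\theta_i^+/u\big)^+.
$$

**Lemma 7.** *Suppose $V_G(1)$ can be estimated from $J$ units with mean absolute error at most $\delta$ for all $G\in\mathcal G$. Then there is an entire function $T$ on $\mathbb C^D$, real on $\mathbb R^D$, such that*
$$
|T-f|\le\varepsilon_0\ \text{ on }[-\rho,\rho]^D,\qquad|T(x+iy)|\le8J\,e^{\|y\|^2/(2\sigma^2)}. \tag{13}
$$

*Proof.* Let $\mathcal C$ be the convex set of functions $\theta\mapsto b+\mathbb E_\theta t(Y)$, with $b\in\mathbb R$ and $|t|\le2J$. A member of $\mathcal C$ within $\varepsilon_0$ of $f$ has $|b|\le2J+2$, and so satisfies (13).

Suppose there is no such member. The Hahn–Banach theorem gives a signed measure $\mu$ of norm 1 on the box with
$$
\int f\,d\mu\ge\varepsilon_0+\sup_{T\in\mathcal C}\int T\,d\mu.
$$
The supremum is finite, so $\mu$ has total mass zero. Thus $\mu=(\mu_0-\mu_1)/2$ for probability measures $\mu_0,\mu_1$. The supremum equals $2J$ times the total variation distance between the two induced laws of $Y$. This distance is therefore at most $1/(2J)$, while $\int f\,d(\mu_0-\mu_1)\ge2\varepsilon_0$.

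Define a prior $G_i$ as follows. With probability $1-u$, take $\beta=\beta_0+c_0\chi$. Otherwise take $\beta=\beta_0+a\chi+g_\theta$, with $\theta\sim\mu_i$ and an independent uniform $a$. On the first component $\mathcal F=c_0$, and on the second $\mathcal F$ has density at most $1/u$. Hence (3) holds with $K=2+1/c_0$.

Adding the same random shift under both priors cannot increase total variation, and neither can mixing with a common component. The laws of $J$ units are thus within total variation $1/2$, while the values of $V_{G_i}(1)$ differ by at least $2\varepsilon_0u$. Every estimator has mean absolute error at least $\varepsilon_0u/2=2\delta$ under one of the priors, a contradiction. ∎

### Two bounds on the approximating function

Both bounds end with the same observation. Suppose a polynomial $g$ of degree $d$ is within $3\varepsilon_0$ of a function $\bar f:[0,1]\to[0,1]$ with $\bar f(0)=1$ and $\bar f(1/D)\le e^{-2/5}$. Then $|g|\le2$ and $g(0)-g(1/D)\ge1/5$. Markov's inequality for derivatives gives $|g'|\le4d^2$ on $[0,1]$, so
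$$
d\ge\sqrt{D/20}. \tag{14}
$$

**Lemma 8.** *Suppose (13) holds and $u\le\rho$. Put $\mathcal E=D\rho^2/\sigma^2$. For every integer $k$ with $4\mathcal E\le k\le c\sqrt D\rho/u$,*
$$
\log J\ge\frac k2\log\frac{k}{e\mathcal E}-C.
$$

*Proof.* Let $T_k$ be the Taylor polynomial of $T$ at zero of total degree $k$. For $x\in\{0,1\}^D$, apply Cauchy's estimate to $\zeta\mapsto T(\zeta x)$ on the circle of radius $\sigma\sqrt{k/D}\ge2\rho$. It gives
$$
|T(\zeta x)-T_k(\zeta x)|\le8J(e\mathcal E/k)^{k/2}\qquad(|\zeta|\le\rho).
$$
It suffices to show that the right side exceeds $\varepsilon_0$.

Suppose it does not. Then the polynomial $\zeta\mapsto T_k(\zeta x)$ is bounded by 2 on $[-\rho,\rho]$. By (9) and Cauchy's estimate on the circle of radius $\rho m/k$, its coefficient of $\zeta^m$ is at most $2\{Ck/(\rho m)\}^m$ in absolute value, for $m\ge1$. At $\zeta=u$, the terms with $m>C_2ku/\rho$ sum to at most $\varepsilon_0$, for a large constant $C_2$.

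The remaining terms form a polynomial in $x$ of degree at most $C_2ku/\rho$. It is within $3\varepsilon_0$ of $f(ux)=\mathbb I\{x=0\}$ on $\{0,1\}^D$. Average it over independent Bernoulli$(z)$ coordinates, and apply (14) with $\bar f(z)=(1-z)^D$. This gives $C_2ku/\rho\ge\sqrt{D/20}$, which is false for small enough $c$. ∎

Lemma 8 is useful only when the signal energy $\mathcal E$ is below the degree. The next bound does not need this.

**Lemma 9.** *Suppose (13) holds. Let $m$ be an integer with $2^m\ge CD$, and put $r=2m^2u$. If $r<\min(\rho/2,\sigma)$, then*
$$
\log(8J)\ge c\sqrt D\,\min(\rho/r,\ \sigma^2/r^2).
$$

*Proof.* **Hiding one exceedance.** Interpolate at the $m+1$ Chebyshev extrema $x_j$ of $[-r/2,0]$. Every polynomial of degree at most $m$ satisfies $p(u)=\sum_j\alpha_jp(x_j)$, where
$$
\sum_j\alpha_j=1,\qquad\sum_j|\alpha_j|=\mathsf T_m(1+2/m^2)\le\cosh2<4.
$$
Move the negative terms to the left side and normalize. We obtain probability measures $\nu_0,\nu_1$ on $[-r/2,r/2]$ with the same first $m$ moments, such that $\nu_0$ is supported on $[-r/2,0]$ and $\nu_1(\{u\})\ge2/5$.

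Put $\Delta=\nu_1-\nu_0$ and
$$
g(z)=\int T\,d(\nu_0+z\Delta)^{\otimes D}=\sum_{S\subseteq\{1,\dots,D\}}z^{|S|}\int T\,d\big(\Delta^{\otimes S}\otimes\nu_0^{\otimes S^c}\big).
$$
On $[0,1]$, $g$ is within $\varepsilon_0$ of the corresponding average $\bar f$ of $f$. This average satisfies $\bar f(0)=1$ and $\bar f(1/D)\le e^{-2/5}$. We show that the terms of high degree in $g$ are negligible.

**Growth in a few coordinates.** Fix $S$ with $|S|=k\ge1$. Let $x,y$ be real vectors with all entries at most $r$ in absolute value, and with $y$ supported on $S$. Put $b=\min(\rho/2,\sigma^2/r)$, which exceeds $r$.

The function $\zeta\mapsto T(x+\zeta y/r)$ is bounded by 2 on $[-b,b]$. By (13), it is bounded by $8Je^{kb^2/(2\sigma^2)}$ on the upper semicircle of radius $b$. Seen from $ir$, this semicircle has harmonic measure $(4/\pi)\arctan(r/b)\le2r/b$ in the half-disc. The two-constants theorem yields
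$$
|T(x+iy)|\le2e^{k_0+k},\qquad k_0:=\frac{2r}{b}\log(8J).
$$

**Truncation.** Expand $T$ in the coordinates of $S$ on the polydisc of radius $r$. The measure $\Delta$ has norm at most 2, is supported in $[-r/2,r/2]$, and annihilates powers up to $m$. Cauchy's estimates therefore give
$$
\Big|\int T\,d\big(\Delta^{\otimes S}\otimes\nu_0^{\otimes S^c}\big)\Big|\le2e^{k_0+k}(2\cdot2^{-m})^k.
$$
There are at most $D^k$ sets of size $k$. On $[0,1]$, the terms of $g$ with $k>k_0$ thus contribute at most $2\sum_{k\ge1}(2e^2D2^{-m})^k\le\varepsilon_0$. Applying (14) to the remaining polynomial gives $k_0\ge\sqrt{D/20}$, which is the claim. ∎

### Choice of parameters

*Part (c).* Apply Lemma 8 with $k=\lfloor c\sqrt D\rho/u\rfloor$ and the following choices.

| Case | $D$ | $\rho$ | $k$ | $\mathcal E$ |
|---|---|---|---|---|
| Grid | $\asymp R$ | $\asymp1$ | $\asymp\sqrt R/\delta$ | $\le n$ |
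| Smooth, $s>1/2$ | $1$ | $\asymp1$ | $\asymp1/\delta$ | $\le Cn$ |
| Smooth, $s<1/2$ | $\lfloor(c_1/u)^{1/s}\rfloor$ | $\asymp\delta$ | $\asymp\delta^{-1/(2s)}$ | $\le Cn\delta^2$ |

When $\delta\le c/n$ with $c$ small, we have $k\ge4\mathcal E$ in each case. Moreover, $\log\{k/(e\mathcal E)\}$ is at least a constant times $\log\{1+R/(n\delta)\}$, $\log\{e/(n\delta)\}$ and $\log(1/\delta)$, respectively. Since $R/n=\sigma^2$ on a grid, and by (4) in the smooth model, we obtain $\log J\ge c\Lambda(\delta)$.

*Part (b).* Apply Lemma 9 with $m=\lceil C\lambda\rceil$, so that $r\asymp\lambda^2\delta$ and $r\le c\delta_1$. Because $n\ge1$, every term $\log(1+x)$ in the definition of $\Lambda$ is at most $C\lambda\min(1,x)$. On a grid, the claim follows at once.

In the smooth model, this bound gives
$$
\Lambda(\delta)\le C\lambda\max_{1\le D\le N}H(D),\qquad H(D)=\sqrt D\,\min\Big(\frac{D^{-s}}{\delta},\frac{D}{n\delta^2}\Big).
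$$
Lemma 9 applies to all integers $D\ge1$ with $Cnr^2\le D\le(c/r)^{1/s}$. This range is nonempty because $r\le c\delta_1$. For each such $D$ the lemma gives
$$
\log(8J)\ge c\max\{\sqrt D,\ \lambda^{-4}H(D)\}.
$$

Let $D^*$ maximize $H$. If $D^*\ge Cnr^2$, some integer in the range is within a factor $C\lambda^C$ of $D^*$. Moving to that integer changes $H$ by at most a factor $C\lambda^C$.

If $D^*<Cnr^2$, then $H(D^*)\le C\lambda^4\sqrt N$. The largest integer in the range gives $\log(8J)\ge c\lambda^{-C}\sqrt N$.

In both cases $\log(8J)\ge c\lambda^{-C}\Lambda(\delta)$. Finally, $\log(8J)\le4\log J$ because $J\ge2$. ∎

## Appendix C: Proof of Theorem 3

For fixed $n$ and small $\delta$, (4) gives
$$
\Lambda(\delta)\asymp\delta^{-1/\min(1,2s)}\log(1/\delta).
$$
The rate in the theorem is the solution of $\Lambda(\delta)\asymp\log J$.

**Lower bound.** Take an estimate of the lfsr based on $J$ units, clip it to $[0,1]$, and average it over $J$ further units. This estimates $V_G(1)$, with error at most the integrated lfsr error plus $J^{-1/2}$. Theorem 2(c) for $h\equiv1$ gives the lower bound.

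**Upper bound.** Consider the measures $\int P_\beta\,d\mu(\beta)$, where $\mu$ ranges over subprobability measures on $\mathcal B$. This family contains $P_G$ and
$$
P_G^0=\int\mathbb I\{\mathcal F(\beta)\le0\}\,P_\beta\,dG(\beta),
$$
and $\mathrm{lfsr}_G=dP_G^0/dP_G$.

We first cover the family. The likelihood ratios $dP_\beta/dP_0$, relative to the zero curve, have $L^2(P_0)$ norm at most $e^{n/2}$. By random sampling, every member of the family is therefore within $\delta$ in $L^1$ of an average of $\lceil e^n\delta^{-2}\rceil$ terms, each equal to some $P_\beta$ or to zero. The ball $\mathcal B$ has a supremum-norm $(\delta/\sqrt n)$-net of log-cardinality $O(\delta^{-1/s})$, and $\|P_\beta-P_{\beta'}\|_1\le\sqrt n\|\beta-\beta'\|_\infty$. Hence the family has a $2\delta$-net $\mathcal N$ in $L^1$ with $\log|\mathcal N|=O(\delta^{-2-1/s})$.

Following Yatracos (1985), let $\mathcal H$ consist of the indicators of the sets on which one density in $\mathcal N$ exceeds another. For each $h\in\mathcal H$, estimate $\int h\,dP_G^0=V_G(h)$ by the median of $O(\log(|\mathcal H|/\delta))$ group means of the statistic in Theorem 1, with $\varepsilon=\delta$. Estimate $\int h\,dP_G$ by a sample mean.

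Suppose $\log J\ge C\Lambda(\delta)$. The number of groups is only polynomial in $1/\delta$. By (3), (5) and (6), all these estimates are within $C\delta$ of their targets with probability at least $1-\delta$.

Choose densities $\hat p^0,\hat p\in\mathcal N$ that minimize the largest discrepancy from the two sets of estimates. The $L^1$ distance between two members of $\mathcal N$ is at most twice their largest discrepancy over $\mathcal H$. On the event above, it follows that
$$
\|\hat p^0-p_G^0\|_1+\|\hat p-p_G\|_1\le C\delta,
$$
where $p_G^0$ and $p_G$ are the densities of $P_G^0$ and $P_G$.

Set $\widehat{\mathrm{lfsr}}=\min(1,\hat p^0/\hat p)$, with value 1 where $\hat p=0$. Since $p_G^0\le p_G$, we have pointwise
$$
p_G\,\big|\widehat{\mathrm{lfsr}}-\mathrm{lfsr}_G\big|\le|\hat p^0-p_G^0|+|\hat p-p_G|.
$$
Integrating and taking expectations bounds the risk by $C\delta$. ∎
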